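# How Little a Jumbled Index Can Reveal: Counting Indistinguishable Strings over a Fixed Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jumbled-index query specifies a count for each letter and asks for a substring of a hidden string with those counts. Afshar, Amir, Goodrich and Matias found pairs of binary strings that cannot be told apart when an adversary chooses which matching position to report. We determine how far such examples can be pushed, for every fixed alphabet size $\sigma\ge2$.

The largest set of length-$n$ strings on which the adversary can answer all queries identically has size $\sigma^{\,n-\Theta(n^{(\sigma+1)/(\sigma+3)})}$. Thus, in the worst case, unlimited queries extract only $\Theta(n^{3/5})$ bits of a binary string. For yes/no queries, the largest such set has size $\sigma^{\,n-\widetilde\Theta(n^{\sigma/(\sigma+2)})}$, where $\widetilde\Theta$ hides polylogarithmic factors. Finally, we count the strings that are each indistinguishable from one given string under adversarial answers. The maximum of this number obeys the second formula for $\sigma\le4$ and the first for $\sigma\ge5$.

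## 1 Introduction

In *string reconstruction*, a learner tries to identify a hidden string by questioning an oracle that never lies. A truthful oracle can still be unhelpful when a question has several correct answers. Suppose Bob holds the string `abracadabra`, and Alice asks where to find a substring made of one `a`, one `b` and one `r`. Bob may reply 1, 2, 8 or 9, as he pleases. Alice may ask every question of this form. If Bob picks his string and his replies well, how much must he give away?

The same question arises for the owner of a text who publishes an index reporting one match per query. The owner would like to know how many texts can be consistent with everything the index says.

Afshar, Amir, Goodrich and Matias [2] call these *adversarial jumbled-index* (AJI) queries. They show that Bob can hide one bit: for each $b\ge1$, they give two binary strings of length $4b+14$ that have a common answer to every query. They ask whether all indistinguishable strings can be enumerated efficiently. We show that, over a fixed alphabet, Bob can hide all but a vanishing fraction of the information, and we find the order of that fraction.

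### 1.1 Related Work

**Adaptive queries.** Skiena and Sundaram [15] introduced reconstruction from adaptive substring and subsequence queries. Later work includes [10, 14]. For AJI queries, we know of no improvement on the pairs in [2].

**Queries without positions.** Acharya *et al.* [1] study an oracle that reports the number of matches. There, only polynomially many binary strings can share all answers. They also use random walks whose dimension grows with the alphabet, as we do.

For binary strings, the yes/no answers are described by two prefix normal forms, which record the most and the fewest ones in a substring of each length [6]. The closest result to ours is due to Balister and Gerke [4], who construct $2^{n-O(\sqrt{n\log n})}$ binary strings sharing one of these forms. We borrow their idea of combining a fixed part with a free part whose walk is confined. The exponent $1/2$ in the binary case of our yes/no theorem is the one in their construction, and the interest of that theorem lies in $\sigma\ge3$. Strings containing all letter-count vectors of one length are studied in [7].

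**Tools.** Our first construction uses the short-step/long-step layout familiar from difference bases (see [12]). Our lower bounds use crude forms of two known random-walk estimates. One concerns a small range, as in Donsker and Varadhan [9]. The other concerns many self-intersections, as in Asselah [3] and Castell [8]. We need both for a random walk minus an arbitrary fixed walk, so we prove those versions here.

### 1.2 Our Results

The *Parikh vector* of a string lists its letter counts. The *Parikh set* $\Pi(S)$ consists of the Parikh vectors of the nonempty substrings of $S$. A *table* assigns to each nonzero Parikh vector either an index or False. It is *valid* for $S$ if it assigns to each $\psi\in\Pi(S)$ the starting index of a match in $S$, and False to all other vectors. As in [2], two strings are *indistinguishable* if some table is valid for both.

The *cost* of a set $F$ of length-$n$ strings is $n\lg\sigma-\lg|F|$. This is the number of bits disclosed by saying that a string belongs to $F$. We study three quantities:

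- $\Delta_{\rm tab}(n)$, the least cost of a set of strings for which a single table is valid;
- $\Delta_{\rm pair}(n)$, the least cost, over all $S$, of the set of strings indistinguishable from $S$;
- $\Delta_{\rm y/n}(n)$, the least cost of a set of strings with the same Parikh set.

Clearly $\Delta_{\rm y/n}\le\Delta_{\rm pair}\le\Delta_{\rm tab}$. For fixed $\sigma$, each is $n^{\alpha+o(1)}$, with $\alpha$ as follows.

| | $\sigma=2$ | $\sigma=3$ | $\sigma=4$ | $\sigma\ge5$ |
|---|---|---|---|---|
| $\Delta_{\rm tab}$ (Theorem 1) | $3/5$ | $2/3$ | $5/7$ | $(\sigma+1)/(\sigma+3)$ |
| $\Delta_{\rm pair}$ (Theorem 3) | $1/2$ | $3/5$ | $2/3$ | $(\sigma+1)/(\sigma+3)$ |
| $\Delta_{\rm y/n}$ (Theorem 2) | $1/2$ | $3/5$ | $2/3$ | $\sigma/(\sigma+2)$ |

The bounds on $\Delta_{\rm tab}$, and on $\Delta_{\rm pair}$ for $\sigma\ge5$, are tight up to constant factors. The others are tight up to a factor $O(\lg^7n)$.

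In particular, the list requested in [2] can have $\sigma^{n-o(n)}$ entries, so writing it out takes exponential time in the worst case. Approximate reconstruction fails as well: no algorithm can guarantee more than a $1/\sigma+o(1)$ fraction of correct letters (Corollary 1).

### 1.3 Preliminaries

Fix $\Sigma=\{a_1,\dots,a_\sigma\}$ with $\sigma\ge2$, and put $d=\sigma-1$. We assume that $n$ is large. Implicit constants, and the positive constants $c$ and $C$, depend only on $\sigma$ and may change from line to line. We write $\|\cdot\|$ for the maximum norm.

**Strings as walks.** For $\psi=(f_1,\dots,f_\sigma)\in\mathbb Z^\sigma$, define the *length* $|\psi|=\sum_jf_j$ and the *displacement*
$$\bar\psi=(f_1-f_\sigma,\dots,f_d-f_\sigma)\in\mathbb Z^d .$$
The *walk* of $S$ is $W_0,\dots,W_n$, where $W_i$ is the displacement of the Parikh vector of $S[1..i]$. The letter $a_j$ makes a step $s_j$. This is the $j$th unit vector for $j\le d$, and $s_\sigma=(-1,\dots,-1)$. A vector $\psi$ has a match at index $i+1$ exactly when
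$$W_{i+|\psi|}-W_i=\bar\psi .$$
We then say that the match starts at *time* $i$ and ends at time $i+|\psi|$.

Call $(\ell,x)\in\mathbb Z\times\mathbb Z^d$ *admissible* if $\ell\equiv x_1+\dots+x_d\pmod\sigma$. The map $\psi\mapsto(|\psi|,\bar\psi)$ is a group isomorphism from $\mathbb Z^\sigma$ onto the admissible pairs. Its inverse is given by $f_\sigma=(\ell-\sum_jx_j)/\sigma$ and $f_j=x_j+f_\sigma$. These entries are nonnegative if $\ell\ge2\sigma\|x\|$.

**Standard facts.** The steps of a uniformly random string have mean zero and span $\mathbb R^d$. Fact 1 follows from Donsker's theorem and the full support of Brownian motion. Fact 2 follows from Stirling's formula. See [11] for background.

**Fact 1.** There is a constant $\rho^*\ge1$ with the following property. Let $\rho\ge\rho^*$, let $m\in[\rho^2,2\rho^2]$ be an integer, and let $z\in\mathbb R^d$ satisfy $\|z\|\le2\rho$. With probability at least $c$, the walk of a random string has $\|W_i-(i/m)z\|\le\rho/4$ for all $i\le m$.

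**Fact 2.** Let $p_m(x)=\Pr(W_m=x)$. Then $p_m(x)\le C(m+1)^{-d/2}$. If $m$ is large enough, $(m,x)$ is admissible and $\|x\|\le10\sqrt m$, then $p_m(x)\ge cm^{-d/2}$.

**Fact 3** (Faber–Krahn and Sobolev inequalities; see [5]). For a nonzero, finitely supported $f:\mathbb Z^d\to\mathbb R$, let $\mathcal D(f)$ be the sum of $(f(x)-f(y))^2$ over the edges $xy$ of the grid. Then $\mathcal D(f)\ge c\,|\mathrm{supp}\,f|^{-2/d}\|f\|_2^2$. If $d\ge3$, then also $\mathcal D(f)\ge c\|f\|_{2d/(d-2)}^2$.

**Fact 4** (Loomis–Whitney [13]). For every finite nonempty $A\subset\mathbb Z^d$, some coordinate axis has at least $|A|^{1-1/d}$ parallel lines that meet $A$.

## 2 Adversarial Jumbled-Index Queries

This section determines how many strings one table can serve.

**Theorem 1.** *For every fixed $\sigma\ge2$, we have $\Delta_{\rm tab}(n)=\Theta\big(n^{(\sigma+1)/(\sigma+3)}\big)$.*

The exponent comes from balancing two costs. Keeping the walk in a box of radius $w$ costs about $n/w^2$ bits, and leaves about $nw^d$ vectors that can have a match. Fixing the walk at about $\sqrt{nw^d}$ times can supply a match for each of them. We first carry out this plan, and then show that one of the two costs must always be paid.

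### 2.1 Walks in a Box

Let $w$ be a large integer, and let $K=\{x\in\mathbb Z^d:\|x\|\le w\}$. The *depth* of $x\in\mathbb R^d$ is $w-\|x\|$. Call a Parikh vector $\psi$ *narrow* if $\|\bar\psi\|\le2w$. If a walk stays in $K$, only narrow vectors have matches. For each narrow $\psi$, some corner $v$ of $K$ has $v-\bar\psi\in K$: take the corner with the same signs as $\bar\psi$, counting zero as positive.

**Lemma 1.** *If $\psi$ is a Parikh vector and $x,x+\bar\psi\in K$, then some string with Parikh vector $\psi$ leads from $x$ to $x+\bar\psi$ inside $K$.*

*Proof.* For each $j\le d$, order $f_j$ copies of $a_j$ and $f_\sigma$ copies of $a_\sigma$ so that coordinate $j$ stays in $[-w,w]$. To do so, oscillate between $x_j$ and a neighbouring value until one letter runs out, and then proceed monotonically. Merge these $d$ strings by identifying their $i$th copies of $a_\sigma$, for every $i$. Coordinate $j$ is unaffected by the other letters. ∎

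This gives two primitives, both inside $K$. We can *move* from $x$ to $y$ in at most $3\sigma\|x-y\|\le6\sigma w$ steps. We can also *rest* at $x$, by repeating a fixed string with Parikh vector $(1,\dots,1)$. During a rest, the walk is at $x$ at every time $i$ for which $(i,x)$ is admissible.

**Lemma 2.** *Let $x,y\in K$ and $m\ge2w^2$, with $(m,y-x)$ admissible. The set of length-$m$ strings leading from $x$ to $y$ inside $K$ has cost $O(m/w^2+\lg w)$.*

*Proof.* We bound from below the probability that a random string does this. A *stage* of scale $\rho\ge\rho^*$ lasts between $\rho^2$ and $2\rho^2$ steps. It joins two points $z,z'\in\mathbb R^d$ of depth at least $\rho$, with $\|z-z'\|\le\rho$.

Suppose the walk begins a stage within $\rho/2$ of $z$. The segment from its position to $z'$ has depth at least $\rho/2$ throughout. By Fact 1, with probability at least $c$ the walk stays in $K$ and ends within $\rho/4$ of $z'$. Stages can therefore be chained whenever consecutive scales differ by a factor of at most two.

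Put $\rho_j=w/2^j$, $x_j=(1-2^{-j})x$ and $y_j=(1-2^{-j})y$. Let $b$ be maximal with $\rho_b\ge\rho^*$. Require the walk to do the following.

1. Move in $O(1)$ steps to a point of $K$ nearest to $x_b$.
2. For $j=b,\dots,1$, pass from $x_j$ to $x_{j-1}$ in a stage of scale $\rho_j$ and length $\lceil\rho_j^2\rceil$.
3. Perform stages of scale $w$ from $0$ to $0$.
4. For $j=1,\dots,b$, pass from $y_{j-1}$ to $y_j$, as in step 2.
5. Reach $y$ in exactly $\lceil6\sigma\rho^*\rceil$ steps.

Steps 1, 2, 4 and 5 take at most $w^2$ letters in total. So we can choose at most $m/w^2$ stages in step 3 to make the total length $m$. Step 5 starts within $3\rho^*$ of $y$, and admissibility and Lemma 1 make it possible. The probability of success is at least $c^{2b+m/w^2}\sigma^{-O(1)}$. ∎

### 2.2 Many Strings with One Table

A *frame* prescribes the walk on some disjoint time intervals, called *stretches*. A string *respects* the frame if its walk obeys these prescriptions and stays in $K$. A query is *settled* if one answer is valid for all strings that respect the frame.

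**Lemma 3.** *Suppose $w\ge n^{1/(d+5)}$ and $n\ge4w^{d+3}$. Let $B$ be the least multiple of $\sigma$ that is at least $n/w^2$, and let $1\le m\le n$. There is a frame, respected by some string, with the following properties.*

1. *It has $O(1+m/B)$ stretches, of total length $O(B+w^dm/B)$. They contain times $0$ and $n$, and the gaps between them have length at least $2w^2$.*
2. *It settles every $\psi$ that is not narrow, or has $|\psi|\le2B$, or has $|\psi|\ge n-m$.*

*Proof.* Note that $B\ge4w^{d+1}$ and $B=o(n)$. We build four strings, each leading from $0$ to $0$ inside $K$. Their lengths are thus multiples of $\sigma$.

The *tour* visits every point of $K$. Listing $K$ so that consecutive points are adjacent, we obtain a tour of length $\theta=O(w^d)$. The *header* $U$ repeats the tour, with $2B\le|U|\le3B$. The *marker* $G$ moves to each corner of $K$ in turn, rests there for $\theta$ steps, and finally returns to $0$. Thus $|G|=O(w^d)$, and in particular $|G|\le B/2$.

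The *trailer* $V$ contains a match for every narrow vector of length at most $2B$. Put $L_0=12\sigma w$. The trailer consists of the following pieces, joined by moves.

- For each $x\in\mathbb Z^d$ with $\|x\|\le2w$, let $\psi_x$ be the shortest Parikh vector with displacement $x$. Choose a corner $v$ with $v-x\in K$. Go from $v-x$ to $v$ by a string with Parikh vector $\psi_x$, and rest for $L_0$ steps. Every Parikh vector with displacement $x$ is $\psi_x$ plus a nonnegative multiple of $(1,\dots,1)$. So these pieces handle all lengths up to $L_0$, using $O(w^{d+1})$ letters.
- For each $L=L_0,2L_0,4L_0,\dots$ up to $2B$, cut the tour into $\lceil2\theta/L\rceil$ parts of at most $L/2$ steps. For each part and each corner $v$, follow the part, move to $v$, and rest for $2L$ steps. Suppose the part visits $v-\bar\psi$ and $L\le|\psi|\le2L$. Then $|\psi|$ steps after this visit the rest is in progress, and by admissibility the walk is at $v$. So these pieces handle all lengths in $[L,2L]$, using $O(\theta+L)$ letters.

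Hence $|V|=O(w^{d+1}+w^d\lg n+B)=O(B)$.

Put $g_j=|U|+jB$, and let $q$ be maximal with $g_q+|G|+|V|\le n$. Then $n-g_q=O(B)$. Form a length-$n$ string that begins with $U$, has markers starting at times $g_0,\dots,g_q$, has $V$ directly after the last marker, and otherwise rests at $0$. The frame prescribes the walk of this string on the following intervals:

- from time $0$ to the end of the first marker with $g_j\ge n-g_q$;
- from time $g_q$ to time $n$;
- on every marker with $g_j\ge n-m$.

Property 1 follows, since every gap has length at least $B-|G|\ge2w^2$.

For property 2, let $\ell=|\psi|$. If $\psi$ is not narrow or $\ell>n$, the answer is False. If $\psi$ is narrow and $\ell\le2B$, the trailer supplies a match. If $g_q<\ell\le n$, every length-$\ell$ substring starts in the first stretch and ends in the last. The set of matches is then the same for all strings respecting the frame.

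It remains to treat narrow $\psi$ with $2B<\ell\le g_q$ and $\ell\ge n-m$. Take the least $j$ with $g_j\ge\ell$. Marker $j$ belongs to the frame, and $g_j-\ell\le B$. Choose a corner $v$ with $v-\bar\psi\in K$, and let $[\tau,\tau+\theta]$ be the rest at $v$ in this marker. The interval $[\tau-\ell,\tau-\ell+\theta]$ lies in $[0,B+|G|]$, and hence in the header. So it contains a time $i$ with $W_i=v-\bar\psi$. The pair $(i+\ell,v)$ is admissible, which gives $W_{i+\ell}=v$. Thus $i+1$ is a common answer. ∎

*Proof of the upper bound in Theorem 1.* Take $w=\lfloor n^{1/(d+4)}\rfloor$ and $m=n$ in Lemma 3. Every query is settled, so one table is valid for all strings respecting the frame. There are $O(w^2)$ gaps, which can be filled independently. By Lemma 2, the total cost is
$$O\big(B+w^{d+2}+n/w^2+w^2\lg w\big)=O\big(n^{(d+2)/(d+4)}\big).\qquad∎$$

**Corollary 1.** *Fix $\sigma\ge2$. Consider any randomized algorithm that makes AJI queries and outputs a length-$n$ string. For some hidden length-$n$ string and some valid table, the expected number of correct letters is at most $n/\sigma+O\big(n^{(\sigma+2)/(\sigma+3)}\big)$.*

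*Proof.* Let $F$ be a largest set of strings with a common table. Draw the hidden string uniformly from $F$, and answer from that table. The output is then independent of the hidden string.

By Hoeffding's inequality, at most $\sigma^ne^{-2t^2/n}$ strings agree with a given output in $n/\sigma+t$ or more places. For $t=\sqrt{n(\Delta_{\rm tab}(n)+\lg n)}$, this is at most $|F|/n$. So the expected agreement, averaged over $F$, is at most $n/\sigma+t+1$. ∎

### 2.3 A Matching Lower Bound

We first show that few strings have a small Parikh set. For finitely supported $f:\mathbb Z^d\to\mathbb R$, let $(Pf)(x)=\frac1\sigma\sum_jf(x-s_j)$. Expanding squares gives
$$\mathcal E(f):=\|f\|_2^2-\|Pf\|_2^2=\frac1{\sigma^2}\sum_{j<k}\sum_x\big(f(x-s_j)-f(x-s_k)\big)^2 .$$
The vectors $s_j-s_\sigma$, for $j\le d$, form a basis of a sublattice of index $\sigma$. Apply Fact 3 on each coset and add the results. This gives
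$$\mathcal E(f)\ge cR^{-2/d}\|f\|_2^2\qquad\text{if }|\mathrm{supp}\,f|\le R,\tag{1}$$
$$\mathcal E(f)\ge c\|f\|_4^2\qquad\text{if }d\ge4,\tag{2}$$
where (2) uses $2d/(d-2)\le4$. Inequality (2) will be needed in Section 4.

**Lemma 4.** *Let $W$ be the walk of a uniformly random length-$N$ string, let $Y$ be the walk of a fixed one, and put $Z_i=W_i-Y_i$. For $R\ge1$, the probability that $Z$ visits at most $R$ points is at most $\exp(CR-cNR^{-2/d})$.*

*Proof.* The visited set contains $0$ and is connected in the graph joining points at distance at most two. This graph has bounded degree, so there are $e^{O(R)}$ such sets $A$ of size at most $R$.

Fix $A$, and let $f_i(x)=\Pr(Z_i=x\text{ and }Z_0,\dots,Z_i\in A)$. Then $f_{i+1}$ is a translate of $Pf_i$, restricted to $A$. By (1), $\|f_{i+1}\|_2^2\le(1-cR^{-2/d})\|f_i\|_2^2$. Therefore
$$\|f_N\|_1\le\sqrt R\,\|f_N\|_2\le\sqrt R\exp(-cNR^{-2/d}).$$
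Sum over $A$. ∎

Write $\Pi_\ell$ for the set of length-$\ell$ vectors in a Parikh set $\Pi$.

**Lemma 5.** *Let $\Pi$ be the Parikh set of a length-$n$ string, and let $1\le R\le n^{d/(d+3)}$. Either the set of strings with Parikh set $\Pi$ has cost at least $cnR^{-2/d}$, or $|\Pi_\ell|>R$ for every $\ell\in[n/3,2n/3]$.*

*Proof.* Suppose $|\Pi_\ell|\le R$ for such an $\ell$, and put $N=\lfloor n/3\rfloor$. For any string with Parikh set $\Pi$, the sequence $(W_{\ell+i}-W_\ell)-W_i$, for $0\le i\le N$, takes at most $R$ values. For a random string conditioned on its first $\ell$ letters, this sequence has the form in Lemma 4. The claim follows because $R=o(nR^{-2/d})$. ∎

*Proof of the lower bound in Theorem 1.* Let one table be valid for all strings of a nonempty set $F$. These strings share a Parikh set $\Pi$. Put
$$R=n^{d/(d+4)},\qquad D=n^{(d+2)/(d+4)}=nR^{-2/d}=\sqrt{nR}.\tag{3}$$
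By Lemma 5, either $F$ has cost $\Omega(D)$, or $|\Pi|\ge nR/4=D^2/4$. Assume the latter.

Form a graph on the times $0,\dots,n$. For each $\psi\in\Pi$, join the start and end times of the match that the table reports. Distinct vectors give distinct edges. Let the components have sizes $n_1,n_2,\dots$, and put $\kappa=\sum_j(n_j-1)$. Then
$$D^2/4\le\sum_j\binom{n_j}2\le\sum_j(n_j-1)^2\le\kappa^2 .$$
The table determines $W_i-W_{i'}$ whenever $i$ and $i'$ are in the same component. So if $i$ is not the least time in its component, the table and $S[1..i-1]$ determine $S[i]$. There are $\kappa$ such times. Hence $|F|\le\sigma^{n-\kappa}\le\sigma^{n-D/2}$. ∎

## 3 Yes/No Jumbled-Index Queries

An oracle that withholds positions can disclose polynomially fewer bits.

**Theorem 2.** *For every fixed $\sigma\ge2$,*
$$\Omega\big(n^{\sigma/(\sigma+2)}\big)\le\Delta_{\rm y/n}(n)\le O\big(n^{\sigma/(\sigma+2)}\lg^7n\big).$$

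We begin with the lower bound, which is simpler. It charges only for vectors on the boundary of the Parikh set.

### 3.1 The Boundary of a Parikh Set

*Proof of the lower bound in Theorem 2.* Let $F$ be the set of length-$n$ strings with Parikh set $\Pi$, and let $\Delta$ be its cost. Put $R=n^{d/(d+3)}$, so that $nR^{-2/d}=n^{(d+1)/(d+3)}$. By Lemma 5, we may assume $|\Pi_\ell|>R$ for all $\ell\in[n/3,2n/3]$. With $e_1,\dots,e_\sigma$ the unit vectors of $\mathbb Z^\sigma$, define
$$\partial=\{\psi\in\Pi:\psi+e_j\notin\Pi\text{ for some }j\le\sigma\}.$$

We first bound $|\partial|$ from below. Count the pairs $(\psi,j)$ with $\psi\in\Pi$, $j\le d$ and $\psi+e_j-e_\sigma\notin\Pi$. Identify vectors of length $\ell$ with their first $d$ entries, apply Fact 4 to $\Pi_\ell$, and take the last point on each line. This yields at least $\sum_\ell|\Pi_\ell|^{1-1/d}$ pairs.

For each pair, either $\psi\in\partial$, or $\psi'=\psi+e_j$ satisfies $\psi'\in\Pi$ and $\psi'-e_\sigma\notin\Pi$. Each such $\psi'$ begins a maximal run of $\Pi$ in direction $e_\sigma$, and that run ends in $\partial$. So there are at most $2d|\partial|$ pairs, and
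$$|\partial|\ge cnR^{1-1/d}=c\,n^{2(d+1)/(d+3)}.\tag{4}$$

Next we bound $|\partial|$ from above. In any string $S$, call a time $i<n$ *right-critical* if a match of a vector in $\partial$ ends at $i$. This depends only on $S[1..i]$. That prefix then names a letter that $S[i+1]$ must avoid if $S$ is to belong to $F$. Revealing a random string from left to right, we see that at most $\sigma^n(1-1/\sigma)^\kappa$ members of $F$ have $\kappa$ or more right-critical times. The same bound holds for *left-critical* times, the times $i>0$ at which such a match starts.

Take $\kappa=\lceil\sigma(\Delta+1)\rceil$. Then $2(1-1/\sigma)^\kappa<2^{-\Delta}$, so some $S\in F$ has fewer than $\kappa$ times of each kind. In this string, matches of vectors in $\partial$ have at most $\kappa$ start times and at most $\kappa$ end times. Thus $|\partial|\le\kappa^2$, and (4) gives $\Delta=\Omega(n^{(d+1)/(d+3)})$. ∎

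### 3.2 Matches Between Random Loops

For the upper bound, we can no longer afford all the markers of Lemma 3. We replace most of them by random pieces, which produce matches at positions that vary from string to string. With Section 4 in mind, we treat $h$ strings at once and look for matches at a position common to all of them. In the rest of this section, assume that
$$h=1,\qquad\text{or}\qquad h=2\text{ and }d\le3.\tag{5}$$

Let $r_0\ge4$ be a sufficiently large constant power of two. For $r\ge r_0$, an *$r$-loop* is a uniformly random string with exactly $r^2$ copies of each letter. A *$1$-loop* at a point of $K$ is the fixed length-$\sigma$ string used to rest there. In both cases, the length is $L=\sigma r^2$.

**Lemma 6.** *Assume (5), and let $r\ge r_0$. Let $(\delta,y)$ be admissible, with $0\le\delta<L/8$ and $\|y\|<r$. Let $X^1,Y^1,\dots,X^h,Y^h$ be the walks of independent $r$-loops. With probability at least $cr^{-d-1}/\lg r$, some $i\le L/2$ satisfies $Y^j_{i+\delta}-X^j_i=y$ for all $j\le h$.*

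*Proof.* First consider one pair $X,Y$. For $i\in[L/4,L/2]$, let $E_i$ be the event $Y_{i+\delta}-X_i=y$. If $(i,x)$ is admissible, $\|x\|\le2r$ and $L/4\le i\le5L/8$, then Fact 2 gives
$$\Pr(X_i=x)=\frac{p_i(x)\,p_{L-i}(-x)}{p_L(0)}\ge cr^{-d}.$$
Sum $\Pr(X_i=x)\Pr(Y_{i+\delta}=x+y)$ over the $\Omega(r^d)$ points $x$ with $\|x\|\le r$ and $(i,x)$ admissible. We obtain $\Pr(E_i)\ge cr^{-d}$, which settles the case $h=1$.

Let $i\le i'$ lie in $[L/4,L/2]$. Given $X$, the event $E_i\cap E_{i'}$ prescribes $Y_{i+\delta}$ and $Y_{i'+\delta}$. By Fact 2,
$$\Pr(E_i\cap E_{i'})\le\frac{\max p_{i+\delta}\cdot\max p_{i'-i}\cdot\max p_{L-i'-\delta}}{p_L(0)}\le Cr^{-d}(i'-i+1)^{-d/2}.$$
For $h=2$, let $Q$ count the $i\in[L/4,L/2]$ for which $E_i$ holds in both pairs. Squaring the two estimates and summing gives $\mathbb EQ\ge cr^{2-2d}$ and $\mathbb EQ^2\le Cr^{2-2d}\lg r$. Hence
$$\Pr(Q>0)\ge(\mathbb EQ)^2/\mathbb EQ^2\ge cr^{2-2d}/\lg r .$$
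Finally, $2d-2\le d+1$ because $d\le3$. ∎

### 3.3 Many Strings with One Parikh Set

Put $\lambda=\lg n$, and let $w$ be the largest power of two with $w^{d+3}\lambda^{10}\le n$. Take the frame of Lemma 3 with $m=2n/w$. It has $O(w)$ stretches, of total length $O(B)$. It settles all queries except possibly the narrow vectors with
$$2B<|\psi|<n-2n/w ,$$
which we call *open*.

Put $u=\sigma w^2$ and $J=\lfloor n/(16u)\rfloor=\Theta(w^{d+1}\lambda^{10})$. For $0\le j<J$, define:

- *slot* $j$, the time interval $[16uj,16u(j+1)]$;
- its *window*, $[16uj+2u,16uj+13u)$;
- its *rank*, $\mu(j)=\min(j+1,J-j)$.

A slot is *free* if it meets no stretch of the frame. The number of slots that are not free is $O(B/u+w)=o(J/w)$.

We place one *probe* in each free slot $j$, independently, by the following three random choices.

1. Choose a *type* $(t,r,k)$ uniformly among the $O(\lambda^3)$ triples such that
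   - $t\in\{0,1,2,4,\dots,w/2\}$, and $r$ and $k$ are powers of two;
   - $k\le J/\mu(j)$ and $kr^2\le w^2$;
   - $r=1$ or $r_0\le r\le t/\lambda$.
2. Choose a *centre* $z$. With probability $1/2$, it is uniform in $\{-(w-t),w-t\}^d$. Otherwise, it is uniform in the shell $H_t$ of points of $K$ with depth in $[t,4t+1]$. Note that $|H_t|=O(w^{d-1}(t+1))$.
3. Choose a *start time* $\tau$ uniformly among the $11w^2$ times in the window for which $(\tau,z)$ is admissible.

The probe requires the walk to be at $z$ at time $\tau$, and then to perform $k$ consecutive $r$-loops. It lasts at most $u$ steps, so it stays at least $2u$ steps away from both ends of its slot. Slots of small rank may hold more loops, because only those slots can serve very long queries.

Call the above choices the *layout*. A *filling* is a choice of all the loops. We draw one layout and then $h$ independent uniform fillings. Each filling determines the walk on every probe.

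**Lemma 7.** *Assume (5). With probability $1-o(1)$, all loops stay in $K$, and every open vector has a match that starts and ends in probes, at the same times in all $h$ fillings.*

*Proof.* A $1$-loop stays in $K$ by definition. Any other loop has its centre at depth at least $\lambda r$. By Hoeffding's inequality and Fact 2, it leaves $K$ with probability at most $2dL\,e^{-\lambda^2/(2\sigma)}/p_L(0)=n^{-\omega(1)}$. There are at most $n$ loops per filling, so the first assertion holds.

Now fix an open $\psi$, with $\ell=|\psi|$ and $x=\bar\psi$. There are at most $(n+1)^\sigma$ open vectors, so it suffices to show that $\psi$ fails with probability $n^{-\omega(1)}$.

*Choosing pairs of slots.* Let $\nu$ be an integer nearest to $\ell/(16u)$. Then $\nu\ge1$, since $\ell>2B$. The window of slot $j$, shifted by $\ell$, overlaps the window of slot $j+\nu$ in at least $3u$ times.

There are $M=J-\nu$ pairs $(j,j+\nu)$, and $M\ge2J/w-2\ge J/w$. Both slots of each pair have rank at most $M$. Each slot is in at most two pairs, and only $o(M)$ slots are not free. So we can select at least $M/4$ disjoint pairs of free slots.

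*Choosing a type.* Let $k$ be the largest power of two with $k\le J/M$. Then $k\le w$ and $kM\ge J/2$.

Put $\gamma=2w-\|x\|$, and let $t$ be the largest element of $\{0,1,2,4,\dots,w/2\}$ with $2t\le\gamma$. Then $\gamma\le4t+1$. Let $z'\in\{-(w-t),w-t\}^d$ have the same signs as $x$, and put $z^*=z'-x$. Since $\|x\|\le2(w-t)$, we have
$$\|x\|-(w-t)\le\|z^*\|\le w-t .$$
So $z^*$ has depth in $[t,3t+1]$.

Let $r$ be the largest value allowed together with $t$ and $k$. Then $r\ge c\min\big((t+1)/\lambda,\,w/\sqrt k\big)$. We claim that
$$\min(r^{d+2},kr)\ge c(t+1)/\lambda .\tag{6}$$
This is clear if $r\ge c(t+1)/\lambda$. Otherwise $r\ge cw/\sqrt k$, and then $r^{d+2}\ge r^2\ge cw$ and $kr\ge cw$.

*One pair of slots.* Consider a selected pair, with start times $\tau$ on the left and $\tau'$ on the right. We estimate four events, each conditioned on the earlier ones.

(a) *Both probes have type $(t,r,k)$.* This has probability at least $c\lambda^{-6}$.

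(b) *The right centre is $z'$, and the left centre $z$ has $\|z-z^*\|<r$.* Since $r-1\le t\le w-t$, at least $r^d$ lattice points of depth at least $t$ lie within distance $r-1$ of $z^*$. All of them belong to $H_t$. So the probability is at least $cr^d/(w^{d-1}(t+1))$. Put $y=z-z^*=z+x-z'$.

(c) *We have $\tau+\ell-\tau'=bL+\delta$ for integers $0\le b\le k/2$ and $0\le\delta<L/8$, where $L=\sigma r^2$.* Such a $\tau'$ makes $(\tau',z')$ admissible exactly when $(\delta,y)$ is admissible. At least $r^2/8$ values of $\delta$ qualify. (For $r=1$, we have $y=0$, and the value is $\delta=0$.)

With probability at least $2/11$, the time $\tau+\ell$ is among the last $2u$ times of the overlap of the windows. Since $bL+\delta<u$, every qualifying $(b,\delta)$ then gives a $\tau'$ in the right window. So (c) has probability at least $ckr^2/w^2$.

(d) *The two probes contain a common match of $\psi$.* For $0\le a<k-b$, pair loop $a$ of the left probe with loop $a+b$ of the right probe. Write $X$ and $Y$ for their walks, measured from the centres. At time $\tau+aL+i$, with $i\le L/2$, the walk is at $z+X_i$. Exactly $\ell$ steps later, it is at $z'+Y_{i+\delta}$. This is a match precisely when $Y_{i+\delta}-X_i=y$.

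If $r=1$, then $i=0$ always works. Otherwise, Lemma 6 applies independently to at least $k/2$ pairs of loops. In both cases, (d) has probability at least $(c/\lambda)\min(1,kr^{-d-1})$.

Multiplying and using (6), one pair of slots succeeds with probability at least
$$\frac{ck}{\lambda^7w^{d+1}}\cdot\frac{\min(r^{d+2},kr)}{t+1}\ \ge\ \frac{ck}{\lambda^8w^{d+1}} .$$
The selected pairs are independent, and $kM\ge J/2$. So all of them fail with probability at most
$$\exp\big(-cJ/(\lambda^8w^{d+1})\big)\le e^{-c\lambda^2}=n^{-\omega(1)}.\qquad∎$$

A *completion* of a filling is a string that respects the frame and whose walk agrees with the filling on all probes.

**Lemma 8.** *Fix a layout and a set containing at least half of its fillings, each of which stays in $K$. Each of these fillings has a completion, and the set of all their completions has cost $O\big(n^{(d+1)/(d+3)}\lambda^7\big)$.*

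*Proof.* The stretches of the frame cost $O(B)$. The number of loops is at most $\sum_jJ/\mu(j)=O(J\lambda)$, and each costs $O(\lambda)$ by Fact 2. Keeping half of the fillings adds at most one bit.

There are $O(J)$ gaps between consecutive probes or stretches. Each has length at least $2w^2$, and its two ends are admissible pairs with points in $K$. By Lemma 2, the gaps can be filled, at a total cost of $O(n/w^2+J\lambda)$. The sum of all costs is
$$O(\lambda^2n/w^2)=O\big(n^{(d+1)/(d+3)}\lambda^{2+20/(d+3)}\big),$$
and $2+20/(d+3)\le7$. ∎

*Proof of the upper bound in Theorem 2.* Take $h=1$. By averaging, some layout has at least half of its fillings satisfying the conclusion of Lemma 7. Their completions contain every open vector, and the frame settles every other vector. So they all have the same Parikh set. Lemma 8 bounds the cost. ∎

## 4 Strings Indistinguishable from a Given String

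We return to AJI queries and the pairwise notion of [2]. We fix $S$, and allow a different common table for each competing string $S'$. Whether this freedom changes the exponent depends on the alphabet.

**Theorem 3.** *If $\sigma\in\{2,3,4\}$, then*
$$\Omega\big(n^{\sigma/(\sigma+2)}\big)\le\Delta_{\rm pair}(n)\le O\big(n^{\sigma/(\sigma+2)}\lg^7n\big).$$
*For every fixed $\sigma\ge5$, we have $\Delta_{\rm pair}(n)=\Theta\big(n^{(\sigma+1)/(\sigma+3)}\big)$.*

### 4.1 At Most Four Letters

*Proof of Theorem 3 for $\sigma\le4$.* The lower bound follows from Theorem 2. For the upper bound, apply Lemma 7 with $h=2$. By averaging, we can fix a layout and a first filling so that its conclusion holds for at least half of the second fillings.

Let $S$ be one completion of the first filling. Let $S'$ be any completion of a successful second filling. Every open vector has a match at the same index in $S$ and $S'$, and the frame settles every other vector. Hence $S'$ is indistinguishable from $S$. Lemma 8 bounds the cost of the set of these strings $S'$. ∎

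### 4.2 Five or More Letters

Two strings have a common match between times $i$ and $j$ exactly when the difference of their walks takes the same value at $i$ and at $j$. We show that many such coincidences are expensive in dimension four or more.

**Lemma 9.** *Let $d\ge4$, let $Z_0,\dots,Z_n$ be as in Lemma 4 with $N=n$, and let $T\ge n^{3/4}/2$. The probability that $Z_i=Z_j$ for at least $T^2$ pairs $(i,j)$ is at most $e^{-cT}$.*

*Proof.* We first bound an exponential moment. Fix $\phi:\mathbb Z^d\to[0,\infty)$ with $\|\phi\|_2=1$, and let $\eta>0$ be a small constant. For every finitely supported $f$, the Cauchy–Schwarz inequality and (2) give
$$\|f\|_2^2-\|e^{-\eta\phi}f\|_2^2\le2\eta\sum_x\phi(x)f(x)^2\le2\eta\|f\|_4^2\le\mathcal E(f).$$
In other words, $\|Pf\|_2\le\|e^{-\eta\phi}f\|_2$. Define
$$f_i(x)=\mathbb E\Big[\mathbf 1_{Z_i=x}\,\exp\Big(\eta\sum_{j=0}^i\phi(Z_j)\Big)\Big].$$
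Then $e^{-\eta\phi}f_0$ is the indicator of the origin, and $e^{-\eta\phi}f_{i+1}$ is a translate of $Pf_i$. By induction, $\|Pf_n\|_2\le1$. The support of $Pf_n$ has at most $(4n+3)^d$ points, so
$$\mathbb E\exp\Big(\eta\sum_{j=0}^n\phi(Z_j)\Big)=\|f_n\|_1=\|Pf_n\|_1\le(4n+3)^{d/2}.\tag{7}$$

Now let $\xi(x)$ be the number of visits of $Z$ to $x$. The event in the lemma is $\sum_x\xi(x)^2\ge T^2$. Suppose it holds, and call $x$ *heavy* if $\xi(x)>T^2/(2n+2)$. Since $\sum_x\xi(x)=n+1$, the other points contribute at most $T^2/2$ to the sum of squares. Choose a minimal set $A$ of heavy points with $\sum_{x\in A}\xi(x)^2\ge T^2/2$. By minimality,
$$|A|\le1+2(n+1)^2/T^2=O(\sqrt n).$$

The function $\phi=\xi\mathbf 1_A/\|\xi\mathbf 1_A\|_2$ satisfies $\sum_j\phi(Z_j)=\|\xi\mathbf 1_A\|_2\ge T/\sqrt2$. It is specified by $O(\sqrt n)$ lattice points in $[-2n,2n]^d$, each with an integer weight of at most $n+1$. So it belongs to a fixed list of $e^{O(\sqrt n\lg n)}$ functions. By (7), Markov's inequality and a union bound over this list, the probability is at most
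$$\exp\big(O(\sqrt n\lg n)-\eta T/\sqrt2\big)\le e^{-cT}.\qquad∎$$

*Proof of Theorem 3 for $\sigma\ge5$.* The upper bound follows from Theorem 1. For the lower bound, fix $S$, and take $R$ and $D$ as in (3). Since $d\ge4$, we have $D\ge n^{3/4}$. Every string indistinguishable from $S$ has Parikh set $\Pi(S)$. By Lemma 5, either these strings have cost $\Omega(D)$, or $|\Pi(S)|\ge D^2/4$.

Assume the latter. Let $S'$ be indistinguishable from $S$, and let $Z$ be the walk of $S'$ minus the walk of $S$. Each $\psi\in\Pi(S)$ has a common match in the two strings, which gives a pair $i<j$ with $Z_i=Z_j$. Distinct vectors give distinct pairs. By Lemma 9 with $T=D/2$, at most $\sigma^ne^{-cD}$ strings $S'$ have this many pairs. ∎

## 5 Conclusion and Open Questions

For each fixed alphabet, we have found the exponent of the least information disclosed by jumbled-index queries, in three senses. The two-string example of [2] extends to $\sigma^{n-o(n)}$ strings with one table, and our $o(n)$ term has the optimal order. With at most four letters, one string can be indistinguishable from far more strings than any one table serves. From five letters on, the two costs have the same order.

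Several questions remain. Our bounds for yes/no queries, and for the pairwise problem with $\sigma\le4$, leave a polylogarithmic gap. Can it be closed for three letters?

One can also ask for the largest set in which *every* two strings are indistinguishable. Its cost lies between $\Delta_{\rm pair}$ and $\Delta_{\rm tab}$, so our results give its order for $\sigma\ge5$ but not for $\sigma\le4$.

Finally, our constructions show that the list of indistinguishable strings can be exponentially long. They do not exclude an algorithm whose running time is polynomial in the length of that list, and we leave this form of the question in [2] open.
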